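\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Yd}{\mathcal{Y}^{\diamond}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\WMin}{WMin}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\title[A Counting Proof for the Copolyblock Algorithm]{A Counting Proof of Convergence of the Copolyblock Algorithm for Strictly Quasiconvex Multiobjective Programming Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this article, we give a short proof of a theorem of Thang and Anh: for every positive tolerance, their copolyblock algorithm stops, and it yields a set of approximately weakly efficient solutions that includes all weakly efficient solutions. Termination holds because one nonnegative integer decreases at every iteration. The approximation properties are read off a single chain of inclusions. The proof uses no volumes, Hausdorff distances or limits. It allows an arbitrary choice of vertices, needs no convexity, and bounds the number of iterations explicitly.
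\end{abstract}

\maketitle

\section{Introduction}

The subject of this article is the multiobjective programming problem
\begin{equation}
\operatorname{Vmin}\ f(x)\quad\text{s.t.}\quad x\in\cS, \tag{$QVP$}
\end{equation}
where $\cS\subset\R^n$ is nonempty and compact and $f:\cS\to\R^p$, $p\ge2$, is continuous. Thang and Anh \cite{TA} also assume that $\cS$ is convex and that each $f_i$ is strictly quasiconvex. Those assumptions serve to solve the subproblems in practice, and we shall not need them.

The relations $\le$ and $<$ between vectors are required in every coordinate, and $[a,b]=\{z\mid a\le z\le b\}$. We write $e=(1,\dots,1)$, $e^i$ for the $i$th unit vector, and $\|\cdot\|$ for the Euclidean norm. Given a tolerance $\epsilon\ge0$, put $\varepsilon=\epsilon e$. The sets of weakly efficient and weakly $\varepsilon$-efficient solutions are
\begin{align*}
\cS_{WE}&=\{x\in\cS\mid \text{no } x'\in\cS \text{ has } f(x')<f(x)\},\\
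\cS_{\varepsilon}&=\{x\in\cS\mid \text{no } x'\in\cS \text{ has } f(x')<f(x)-\varepsilon\}.
\end{align*}
For $Q\subset\R^p$, let $D(Q)=\{y\in\R^p\mid q<y\text{ for some }q\in Q\}$. The weakly nondominated and weakly $\varepsilon$-nondominated points of $Q$ form the sets
\begin{equation}\label{eq:def}
\WMin Q=Q\setminus D(Q),\qquad Q_\varepsilon=Q\setminus(D(Q)+\varepsilon).
\end{equation}

The algorithm of \cite{TA} approximates the outcome set $\cY=f(\cS)$ from outside by finite unions of boxes. The main result there, Theorem 4.7, states that for $\epsilon>0$ the algorithm stops and produces a set $ES$ with
\[
\cS_{WE}\subseteq ES\subseteq\cS_\varepsilon .
\]
Its counterpart in the outcome space is Theorem 4.6. (A journal version appeared as \cite{TSD}. Our numbering and comments refer to \cite{TA}.) The analysis in \cite{TA} goes through five lemmas, on distances, an enlarged box, a series of volumes and Hausdorff limits. Its volume step selects a vertex of largest gap, although the algorithm may select any vertex. That step also uses an inequality which can fail when $p=3$ (Example \ref{ex:vol}).

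Related algorithms have been analysed in several ways. The cut comes from Tuy's polyblock method for scalar problems \cite{Tuy}, whose convergence is proved by extracting an infinite monotone chain of vertices and passing to the limit. Rashwan \cite[Theorem 1]{Ra} argues by packing disjoint boxes. This relies on replacing all vertices in the cutting cone, whereas \cite{TA} replaces only one. He also uses the tree of vertices to bound the number of iterations of a relaxed scalar method. In multiobjective optimization, it is well known that close lower and upper bound sets certify approximate nondominance (see \cite{EKMS}, \cite{Wa}). Eichfelder and Warnow \cite{EW} prove finite termination for a different algorithm built on such sets.

We keep Tuy's observation that successive descendants of a vertex move monotonically in a bounded box. We combine it with a standard device for proving termination, a numerical form of the multiset ordering of Dershowitz and Manna \cite{DM}. Each vertex receives an integer weight that exceeds the total weight of its children. The sum of the weights of the untreated vertices then decreases at every iteration. No chain or tree has to be constructed, and it does not matter whether boxes overlap or in which order vertices are treated. The resulting proof relies on no outside result except that a continuous function attains its minimum on a compact set.

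Section 2 records what a single cut does, and Section 3 states the algorithm. The two theorems are proved in Section 4. Section 5 contains two examples that the proof does not use, and the last section concludes.

\section{Theoretical preliminaries}

\subsection{Generating a weakly nondominated point}

Fix any box $[m,M]$ containing $\cY$ and any direction $\hat d>0$. For $v\in\R^p$, let $t_v$ be the optimal value and $x_v$ an optimal solution of the Pascoletti--Serafini problem \cite{PS}
\begin{equation}
\min_{x\in\cS}\ \max_{1\le j\le p}\ \frac{f_j(x)-v_j}{\hat d_j}. \tag{$P(v)$}
\end{equation}
Put $w_v=v+t_v\hat d$, and call $\|w_v-v\|$ the \emph{gap} of $v$.

\begin{lemma}\label{lem:w}
We have $f(x_v)\le w_v$, and no $y\in\cY$ satisfies $y<w_v$.
\end{lemma}

\begin{proof}
The objective of $(P(v))$ at $x$ is at most $t_v$ exactly when $f(x)\le w_v$. It is less than $t_v$ exactly when $f(x)<w_v$.
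\end{proof}

\subsection{Copolyblocks and cuts}

The \emph{conormal hull} of a set $Q\subseteq[m,M]$ is $\cN(Q)=\bigcup_{q\in Q}[q,M]$. We write $\Yd=\cN(\cY)$ and note that $D(\Yd)=D(\cY)$. For a finite set $V\subseteq[m,M]$, the hull $\cN(V)$ is the \emph{copolyblock} with vertex set $V$. A vertex $v\in V$ is \emph{proper} if no other $u\in V$ has $u\le v$. Since $V$ is finite, every vertex lies above a proper one, where ``$y$ lies above $u$'' means $y\ge u$.

The \emph{children} of $v$ are those of the points
\[
v+t_v\hat d_i\,e^i,\qquad i=1,\dots,p,
\]
that belong to $[m,M]$. Thus a child takes one coordinate from $w_v$ and the others from $v$. To \emph{cut} $v$ is to replace it by its children.

\begin{lemma}\label{lem:cut}
Let $v\in[m,M]$ and $t_v\ge0$. Then

{\rm i)} every child $u$ of $v$ has $t_u\ge0$;

{\rm ii)} every $y\in\cY$ above $v$ lies above a child of $v$.
\end{lemma}

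\begin{proof}
i) If $t_u<0$, then $f(x_u)\le w_u<u\le w_v$, contrary to Lemma \ref{lem:w}.

ii) Lemma \ref{lem:w} gives an index $i$ with $y_i\ge v_i+t_v\hat d_i$. Hence $m\le v+t_v\hat d_ie^i\le y\le M$.
\end{proof}

\section{The algorithm for solving $(QVP)$}

The algorithm of \cite{TA} maintains a vertex set $V^k$, a set $V_\varepsilon$ of accepted vertices, and a set $\cY_{WN}$ of computed outcomes.

\medskip
\noindent\textbf{Algorithm \textit{Solve}$(QVP)$.} Start with $k=0$, $V^0=\{m\}$ and $V_\varepsilon=\cY_{WN}=\emptyset$. While $V^k\setminus V_\varepsilon\neq\emptyset$, do the following.
\begin{enumerate}
\item Select any $v\in V^k\setminus V_\varepsilon$, solve $(P(v))$, and add $f(x_v)$ to $\cY_{WN}$.
\item If $\|w_v-v\|\le\epsilon$, add $v$ to $V_\varepsilon$ and put $V^{k+1}=V^k$.
\item Otherwise, obtain $V^{k+1}$ from $V^k$ by cutting $v$ and keeping the proper vertices.
\item Increase $k$ by one.
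\end{enumerate}
On termination, the inner approximation, the outer approximation and the approximate solution set are
\[
\cL=\cN(\cY_{WN}),\qquad \cU=\cN(V_\varepsilon),\qquad
ES=\bigcup_{y\in\cU_\varepsilon\cap\Yd}\{x\in\cS\mid f(x)\le y\}.
\]

\begin{remark}
The pseudocode in \cite{TA} calls for three comments.

(a) The children are printed there with a minus sign. This is a misprint: the worked iterations in \cite[Section 5]{TA} use the plus sign, without which the copolyblocks would grow.

(b) We describe the pruning procedure \textit{RIV} of \cite{TA} by its stated output, the set of proper vertices. By the definition of a copolyblock in \cite[Section 2.2]{TA}, these lie in $[m,M]$. If points outside the box were kept, the theorem would be false (Example \ref{ex:box}).

(c) We count every pass through the loop as an iteration, including those that accept a vertex.
\end{remark}

\section{The convergence of Algorithm \textit{Solve}$(QVP)$}

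\begin{lemma}\label{lem:inv}
At every stage $k$, all $v\in V^k$ have $t_v\ge0$, and every $y\in\cY$ lies above a point of $V^k$.
\end{lemma}

\begin{proof}
For $k=0$, use $\cY\subseteq[m,M]$ and $m\le f(x_m)\le m+t_m\hat d$. A cut preserves both properties by Lemma \ref{lem:cut}. So does the passage to proper vertices, because every vertex lies above a proper one.
\end{proof}

\begin{lemma}\label{lem:stop}
Let $\epsilon>0$ and $\delta=\epsilon/\|\hat d\|$. For $v\in[m,M]$, define the nonnegative integer
\[
h(v)=\Big\lfloor\sum_{i=1}^p\frac{M_i-v_i}{\delta\,\hat d_i}\Big\rfloor .
\]
Then the algorithm stops after at most $(p+1)^{h(m)}$ iterations.
\end{lemma}

\begin{proof}
If $v$ is cut, then $|t_v|>\delta$, and so $t_v>\delta$ by Lemma \ref{lem:inv}. Passing from $v$ to a child $u$ lowers the sum above by $t_v/\delta>1$. Hence $h(u)\le h(v)-1$. Now consider the nonnegative integer
\[
\Phi=\sum_{u\in V^k\setminus V_\varepsilon}(p+1)^{h(u)},
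\]
which starts at $(p+1)^{h(m)}$. An iteration that selects $v$ removes the term $(p+1)^{h(v)}$. It adds at most $p$ terms, each at most $(p+1)^{h(v)-1}$. Therefore $\Phi$ strictly decreases at every iteration.
\end{proof}

The next two results are Theorems 4.6 and 4.7 of \cite{TA}.

\begin{theorem}\label{thm:out}
When the algorithm stops,

{\rm i)} $\cL\subseteq\Yd\subseteq\cU$;

{\rm ii)} $\WMin\Yd\subseteq\cU_\varepsilon\cap\Yd\subseteq\Yd_\varepsilon$;

{\rm iii)} $\WMin\cL\subseteq\Yd_\varepsilon$.
\end{theorem}

\begin{proof}
At the end $V^k\subseteq V_\varepsilon$, so i) follows from $\cY_{WN}\subseteq\cY$ and Lemma \ref{lem:inv}. Each $v\in V_\varepsilon$ has $f(x_v)\in\cY_{WN}$ and $f(x_v)\le w_v\le v+\varepsilon$. This gives the middle inclusion of
\[
D(\Yd)+\varepsilon\ \subseteq\ D(\cU)+\varepsilon\ \subseteq\ D(\cL)\ \subseteq\ D(\Yd),
\]
and i) gives the other two. Taking complements in $\Yd$ and using \eqref{eq:def}, we get
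\[
\Yd_\varepsilon\ \supseteq\ \cU_\varepsilon\cap\Yd\ \supseteq\ \Yd\setminus D(\cL)\ \supseteq\ \WMin\Yd .
\]
This proves ii). It also proves iii), since the third set contains $\cL\setminus D(\cL)=\WMin\cL$.
\end{proof}

\begin{theorem}\label{thm:main}
For every $\epsilon>0$ and every way of selecting vertices, the algorithm stops after finitely many iterations, and $\cS_{WE}\subseteq ES\subseteq\cS_\varepsilon$.
\end{theorem}

\begin{proof}
The algorithm stops by Lemma \ref{lem:stop}, so Theorem \ref{thm:out}\,ii) applies. If $x\in\cS_{WE}$, then $f(x)\in\WMin\Yd\subseteq\cU_\varepsilon\cap\Yd$, and hence $x\in ES$. If $x\in ES$, then $f(x)\le y$ for some $y\in\Yd_\varepsilon$. No $x'\in\cS$ has $f(x')<y-\varepsilon$, so none has $f(x')<f(x)-\varepsilon$. Thus $x\in\cS_\varepsilon$.
\end{proof}

This finishes the proof of the main theorem. The limit statements \cite[Lemmas 4.4 and 4.5]{TA} played no part in it, but they can be recovered from Lemma \ref{lem:stop}. They need a selection rule (Example \ref{ex:vol}), and we take the one used in their original proof. Let $\cP^k=\cN(V^k)$, let $g_k$ be the largest gap in $V^k$, and let $d_H$ denote the Hausdorff distance.

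\begin{corollary}\label{cor:zero}
Both $d_H(\cP^k,\Yd)$ and $d_H(\WMin\cP^k,\WMin\Yd)$ are at most $g_k$. If $\epsilon=0$ and a vertex of largest gap is always selected, then either the algorithm stops with $g_k=0$, or $g_k\to0$.
\end{corollary}

\begin{proof}
Lemma \ref{lem:inv} gives $\Yd\subseteq\cP^k$. Let $y\in\cP^k$ lie above $v\in V^k$. The coordinatewise maximum $y'$ of $y$ and $f(x_v)$ belongs to $\Yd$, and $0\le y'-y\le t_v\hat d$. This bounds the first distance.

Suppose also that $y\in\WMin\cP^k$, and let $z$ be the first point of the compact set $\Yd$ on the segment from $y$ to $y'$. Then $z$ is either $y$ or a limit of points of $[m,M]\setminus\Yd$. In both cases $z$ avoids the open set $D(\Yd)$, so $z\in\WMin\Yd$. Conversely, let $y\in\WMin\Yd$, and take the largest $s\ge0$ such that $y-s\hat d$ lies above some $v\in V^k$. Then $y-s\hat d\in\WMin\cP^k$. Moreover $s\le t_v$, as otherwise $f(x_v)\le w_v<y$. This bounds the second distance.

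Finally, let $\epsilon=0$. Accepted vertices have gap $0$, so a finite run ends with $g_k=0$. The value $t_v$ does not increase when $v$ increases, so $g_k$ is nonincreasing. An infinite run with $g_k>\eta>0$ for all $k$ would also be a run with tolerance $\eta$, contrary to Lemma \ref{lem:stop}.
\end{proof}

\section{Computational examples}

Both examples are linear and can be checked by hand. In each, $p=3$, $m=0$ and $\hat d=e$.

\begin{example}\label{ex:box}
Let $\cS=[0,1]$, $f(x)=(x,x,1-x)$, $M=e$ and $0<\epsilon<1/2$. Every point $v=(s,0,0)$ with $s\ge0$ has $t_v=1/2$, so it is never accepted. Cutting it produces $(s+1/2,0,0)$, which only another point of this form can make improper. If points outside $[m,M]$ were kept, then $V^k\setminus V_\varepsilon$ would always contain such a point, and the algorithm would never stop.
\end{example}

\begin{example}\label{ex:vol}
Let $\cS=\{x\in\R^3\mid x\ge0,\ x_1+x_2+x_3=27\}$, $f(x)=x$, $M=27e$ and $0\le\epsilon\le1$. Every vertex has $t_v=(27-v_1-v_2-v_3)/3$. Four cuts at vertices of largest gap lead to
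\[
V^4=\{9e^i+6e^j\mid 1\le i,j\le3\}.
\]
Next cut $v=(9,6,0)$, for which $w_v=(13,10,4)$. Only points of $[v,w_v]$ can leave the copolyblock, and this box has volume $64$. Its part $[(9,9,0),w_v]$, of volume $16$, remains, because it lies above the vertex $(6,9,0)$. The cut therefore removes less than the volume of $[v,w_v]$, contrary to inequality (5) in the proof of \cite[Lemma 4.4]{TA}.

For $\epsilon=0$, one may instead always select the vertex on the first coordinate axis. This run is infinite and never treats $(0,9,0)$. Hence the selection rule in Corollary \ref{cor:zero} cannot be omitted.
\end{example}

\section{Conclusion}

The main theorem of \cite{TA} follows from three facts. A cut loses no outcome, an accepted vertex $v$ has a computed outcome below $v+\varepsilon$, and a vertex that is cut outweighs its children. These facts hold for any continuous objective on a compact set, any positive direction and any order of selection. The iteration bound in Lemma \ref{lem:stop} is exponential in $1/\epsilon$, and we do not claim that it is sharp.

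\begin{thebibliography}{9}

\bibitem{DM} N. Dershowitz and Z. Manna, Proving termination with multiset orderings, \emph{Comm. ACM}, \textbf{22} (1979), 465--476.

\bibitem{EKMS} G. Eichfelder, P. Kirst, L. Meng and O. Stein, A general branch-and-bound framework for continuous global multiobjective optimization, \emph{J. Global Optim.}, \textbf{80} (2021), 195--227.

\bibitem{EW} G. Eichfelder and L. Warnow, An approximation algorithm for multi-objective optimization problems using a box-coverage, \emph{J. Global Optim.}, \textbf{83} (2022), 329--357.

\bibitem{PS} A. Pascoletti and P. Serafini, Scalarizing vector optimization problems, \emph{J. Optim. Theory Appl.}, \textbf{42} (1984), 499--524.

\bibitem{Ra} A. Rashwan, Refined outer-approximation algorithms for monotonic optimisation, preprint, 2026, arXiv:2608.13694.

\bibitem{TA} Tran Ngoc Thang and Dao Tuan Anh, A monotonic optimization approach for solving strictly quasiconvex multiobjective programming problems, preprint, 2020, arXiv:2003.07549.

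\bibitem{TSD} T. N. Thang, V. K. Solanki, T. A. Dao, N. T. N. Anh and P. V. Hai, A monotonic optimization approach for solving strictly quasiconvex multiobjective programming problems, \emph{J. Intell. Fuzzy Systems}, \textbf{38} (2020), no. 5, doi:10.3233/JIFS-179690.

\bibitem{Tuy} H. Tuy, Monotonic optimization: problems and solution approaches, \emph{SIAM J. Optim.}, \textbf{11} (2000), 464--494.

\bibitem{Wa} L. Warnow, A common quality theory for approximations of the nondominated set in multi-objective optimization, preprint, 2026, arXiv:2612.38840.

\end{thebibliography}

\end{document}
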